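# Limits of Multiphase Investment for Influencing Opinions: Exact Lower Bounds, and a Square-Root Law for Campaigns with a Calendar

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single camp that spreads a budget over $p$ phases of opinion dynamics, where its influence on a node depends on that node's current bias. For two phases, Dhamal, Ben-Ameur, Chahed, and Altman find an optimal strategy by examining all pairs of nodes. We show how far this can be improved and extended, for nonnegative weights and initial opinions in $[-1,1]$. Let $L$ be the input length. Exact optimization needs time $L^{2-o(1)}$ for two phases under the Strong Exponential Time Hypothesis, and has no $f(p)L^{o(p)}$ algorithm under the Exponential Time Hypothesis (ETH), even with unit budget. However, for any budget and any fixed $\varepsilon>0$, a fraction $e^{-\varepsilon}$ of the optimal gain can be secured in time $L^{O(\sqrt p\log p)}$. This algorithm also allows a calendar, which specifies the nodes that can be approached in each phase. When calendars and large budgets are allowed, we prove under Gap-ETH that the exponent $\sqrt p\log p$ is optimal up to a constant factor, for every constant approximation ratio.

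## 1 Introduction

A campaign that runs in several phases can use its early investments to make its later ones more effective, since people are more receptive to a camp toward which they already lean. Dhamal, Ben-Ameur, Chahed, and Altman [1] model this with an extension of the Friedkin–Johnsen dynamics [3]. The opinion that a node reaches in one phase is its bias in the next, and this bias scales the camp's influence on the node.

For a single camp and two phases, they prove that one node per phase suffices. They then obtain an optimal strategy by computing the best budget split for every pair of nodes. They leave the study of more phases as a future direction.

Their argument extends to $p$ phases, but it then examines $n^p$ tuples in a network of $n$ nodes. An investment alters the return on every later investment, so the choices cannot simply be made one phase at a time. In this paper, we ask how much of this enumeration is necessary.

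For exact optimization, the exponent must grow linearly with $p$, under a standard complexity assumption. If the camp gives up one percent of its gain, an exponent of order $\sqrt p\log p$ suffices. The reason is the camp's freedom to split its budget. Phases that receive very little can be merged at almost no cost. Once they are merged, direct interactions between distant phases must be negligible, since otherwise the money spent between them would be better used elsewhere. Balancing these two effects gives the exponent $\sqrt p\log p$. For campaigns with a calendar and a large budget, we show under Gap-ETH that both the square root and the logarithm are necessary.

## 2 Related Work

Choosing a set of influential nodes is NP-hard in cascade models [4] and in the Friedkin–Johnsen model [5]. Divisible budgets often make such problems easier. Etesami [6] solves a multistage problem for one influencer by concave programming, in a model where investments shift opinions additively. Bastopcu, Etesami, and Başar [7] treat repeated campaigns in which opinions are drawn afresh at each stage. Gentil and Bhaya [8] study competing controllers of Friedkin–Johnsen networks who look one step ahead.

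The closest works are [1] and its journal development [2]. Their algorithms for bias-dependent influence are for two phases. We know of no published lower bound for this single-camp problem, or of a published improvement on enumeration for $p$ phases.

Our objective is a polynomial on a simplex. Approximation schemes exist for such polynomials when the degree is fixed [9], but ours has degree $p$. We borrow two ideas from Motzkin and Straus [10]: encoding cliques by a quadratic form, and merging two coordinates to shrink a support. Rounding the states of a dynamic program is standard [11], as is grouping the constraints of a formula to obtain parameterized inapproximability [12]. Square-root exponents are familiar from planar graph problems [13], where they come from small separators. Our networks need have no such structure.

Our contributions are as follows. Throughout, there is one camp, weights are nonnegative, and initial opinions lie in $[-1,1]$. Let $L$ be the input length, let $\log$ have base 2, and put
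$$E(p,\varepsilon)=\min\{\,p,\ \sqrt{p/\varepsilon}\,\log p\,\}.$$

- In the model of [1], we show that pair enumeration is essentially optimal on sparse acyclic networks, under the Strong Exponential Time Hypothesis (SETH). With $p$ phases, exact optimization is NP-hard and has no $f(p)L^{o(p)}$ algorithm under ETH (Theorem 1).
- For $1/p\le\varepsilon\le p$, we find a strategy with at least $e^{-\varepsilon}$ times the optimal gain in time $L^{O(E(p,\varepsilon))}$, with or without a calendar (Theorem 2).
- With calendars and unrestricted budgets, we show under Gap-ETH that the exponent $\Omega(E(p,\varepsilon))$ is necessary for $1/p\le\varepsilon\le p^{1-\delta}$, for any fixed $\delta\in(0,1)$ and all large $p$ (Theorem 3).

## 3 Model

We use the single-camp dependency setting of [1, Section 6], with $p\ge2$ phases.

### 3.1 Parameters

**Network.** There is a set $N$ of $n$ nodes. Node $i$ has an initial opinion $v_i^{(0)}\in[-1,1]$. It gives weight $w_{ij}$ to node $j$, weight $\lambda_i$ to its own bias (written $w^0_{ii}$ in [1]), and weight $\theta_i$ to campaigning. These weights are nonnegative and satisfy
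$$\lambda_i+\theta_i+\sum_j w_{ij}\le1,\qquad \sum_j w_{ij}<1 .$$

**Investments.** The camp invests $x_i^{(q)}\ge0$ on node $i$ in phase $q$, subject to $\sum_{q,i}x_i^{(q)}\le k$. As in the dependency setting of [1], there is no bound per node, so a large budget can take opinions above 1.

**Calendar.** A calendar lists sets $N_1,\dots,N_p\subseteq N$, and only the nodes of $N_q$ can be approached in phase $q$. A campaign that tours regions in a fixed order is an example. We put $\theta_i^{(q)}=\theta_i$ for $i\in N_q$, and $\theta_i^{(q)}=0$ otherwise. The model of [1] has *no calendar*, that is, $N_q=N$ for all $q$.

**Matrix forms.** Let $\Lambda=\operatorname{diag}(\lambda_i)$, $\Delta=(\mathbf I-\mathbf w)^{-1}$, and $K=\Lambda\Delta$. These matrices are nonnegative.

The input lists the nonzero parameters as binary rationals, and gives $p$ in unary. Its length is $L$.

### 3.2 Opinion Update Rule

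In phase $q$, the camp's direct influence $\mathbf z^{(q)}$ and the steady state $\mathbf v^{(q)}$ are
$$z_i^{(q)}=\frac{\theta_i^{(q)}}2\big(1+\lambda_iv_i^{(q-1)}\big)x_i^{(q)},\qquad 
\mathbf v^{(q)}=\Delta\big(\Lambda\mathbf v^{(q-1)}+\mathbf z^{(q)}\big).\tag{1}$$

Without investment, the opinions would be $\bar{\mathbf v}^{(q)}=(\Delta\Lambda)^q\mathbf v^{(0)}$. They stay in $[-1,1]$, because the weight constraints give $\Delta\Lambda\mathbf 1\le\mathbf 1$.

The camp's *gain* is $F=\sum_i(v_i^{(p)}-\bar v_i^{(p)})$, and $\mathrm{OPT}$ is the largest feasible gain. In all our lower bounds $\mathbf v^{(0)}=\mathbf 0$, so the gain there is just the sum of the final opinions.

## 4 Problem Formulation

Unrolling (1) gives
$$\Lambda\mathbf v^{(q-1)}=\Lambda\bar{\mathbf v}^{(q-1)}+\sum_{a<q}K^{q-a}\mathbf z^{(a)},\qquad F=\sum_{q=1}^p\mathbf r^{(p-q+1)}\cdot\mathbf z^{(q)} .$$
Here $(\mathbf r^{(d+1)})^T=\mathbf 1^T\Delta K^d$ is the multiphase Katz centrality of [1]. Its $i$th entry is the total opinion present $d$ phases after one unit of direct influence on $i$.

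The gain is affine in each $\mathbf x^{(q)}$ when the others are fixed. So, as in [1, Lemma 1], the spending of each phase can be moved to a single node without loss. It therefore suffices to consider *schedules*, which invest $kt_q$ on one node $i_q$ in phase $q$, with $t_q\ge 0$ and $\sum_qt_q\le1$. For $1\le q\le p$ and $1\le a<q$, put
$$g_{0q}=\frac{k\theta_{i_q}^{(q)}}2\big(1+\lambda_{i_q}\bar v_{i_q}^{(q-1)}\big),\qquad
g_{aq}=\frac{k\theta^{(q)}_{i_q}}2(K^{q-a})_{i_qi_a},\qquad
g_{q,p+1}=r_{i_q}^{(p-q+1)} .$$
All these numbers are nonnegative. Writing $z_q=z^{(q)}_{i_q}$, we have
$$z_q=t_q\Big(g_{0q}+\sum_{1\le a<q}g_{aq}z_a\Big),\qquad F=\sum_qz_q\,g_{q,p+1}.\tag{2}$$
Expanding this recursion proves the following.

**Lemma 1.** *Some optimal strategy is a schedule with $\sum_qt_q=1$. The gain of a schedule is*
$$F(t)=\sum_{\emptyset\ne S=\{q_1<\dots<q_m\}}g_{0q_1}g_{q_1q_2}\cdots g_{q_m,p+1}\prod_{q\in S}t_q .\tag{3}$$

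The *exact problem* is to decide whether $\mathrm{OPT}\ge T$ for a given rational $T$. It can be solved in time $f(p)\,n^pL^{O(1)}$, by enumerating the nodes and deciding a system of polynomial inequalities in $p$ variables for each tuple [14].

**Hardness assumptions.** We use the following known statements, for deterministic algorithms.

- **(H1)** Under SETH, for each $\delta>0$ there is a $c$ for which no $O(\nu^{2-\delta})$ algorithm solves this problem: given two sets of $\nu$ vectors in $\{0,1\}^{\lceil c\log\nu\rceil}$, decide whether a vector of the first is orthogonal to a vector of the second [15].
- **(H2)** Deciding whether a $p$-partite graph on $\nu$ vertices has a $p$-clique is NP-hard, and W[1]-hard in $p$. Under ETH, it has no $f(p)\nu^{o(p)}$ algorithm for computable $f$ [16].
- **(H3)** Gap-ETH [17], [18], combined with the degree reduction of [19], gives constants $\delta_0,\gamma_0,d_0>0$ with the following property. Consider 3-CNF formulas with $\nu$ clauses, in which each variable occurs at most $d_0$ times. No $O(2^{\delta_0\nu})$ algorithm distinguishes the satisfiable ones from those in which every assignment falsifies at least $\gamma_0\nu$ clauses.

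## 5 Optimal Multiphase Strategies

### 5.1 Encoding Pair Scores in a Network

All our lower bounds start from one construction. Let $V_1,\dots,V_{p'}$, with $p'\le p$, be disjoint nonempty sets of *candidates*. A *relay* is specified by phases $a<q$, sets $I\subseteq V_a$ and $J\subseteq V_q$, and a strength $\sigma\in[0,1]$. The *score* $h(i,j)$ is the total strength of the relays with $i\in I$ and $j\in J$.

Given a small $\omega>0$ and numbers $\beta_a\ge1$, we build the following network, with all initial opinions zero.

- Each candidate is a node with $\lambda=\omega$ and $\theta\le1/2$. All other nodes have $\theta=0$.
- Each relay is a node with $\lambda=1/2$. It gives weight $\omega\beta_a$ to every node of $I$. Every node of $J$ gives it weight $\omega2^{q-a-1}\sigma$.
- Each candidate has its own *tail*. This is a tree rooted at the candidate, in which every other node gives weight only to its parent. The parameters of these other nodes do not depend on $\omega$.

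The network is acyclic. In our uses, its paths have at most $4p$ edges and $\beta_a\le n$. Hence, for $d\le p$, each entry of $K^d$ and $\mathbf r^{(d)}$ is a polynomial in $\omega$ whose coefficients are nonnegative and sum to at most $n^{\mathrm{poly}(p)}$.

The notation $O(\omega^e)$ will hide a factor of this size, uniformly over schedules. Every requirement below that $\omega$ be small, including the weight constraints, is thus met by a power of $1/2$ with $\mathrm{poly}(p)\log n$ bits.

**Lemma 2.** *For $i\in V_a$ and $j\in V_q$ with $a<q$,*
$$(K^{q-a})_{ji}=\omega^3\big(\beta_ah(i,j)+O(\omega)\big).$$
*Also, for $d\le p$, $r_i^{(d)}$ is within $O(\omega)$ of its value at $\omega=0$, which depends only on the tail of $i$.*

*Proof.* Let $d=q-a$ and expand $(\Lambda\Delta)^d$. A term of its $(j,i)$ entry is the product of $\lambda_j$, the weights along a path from $j$ to $i$, and $d-1$ bias weights of nodes on this path, with repetition allowed.

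Suppose that the path passes through one relay and all $d-1$ bias weights are taken there. The term is then
$$\omega\cdot\omega2^{d-1}\sigma\cdot\omega\beta_a\cdot2^{-(d-1)}=\omega^3\beta_a\sigma .$$
Every other term uses a second relay or another bias weight of a candidate, so it has a further factor $\omega$.

The last assertion holds because all edges at relays vanish when $\omega=0$. ∎

### 5.2 Tying a Node to a Phase

Without a calendar, the camp may invest on any candidate at any time. We now take $p'=p$ and choose tails that make $V_q$ worth investing on only in phase $q$.

For $i\in V_q$, put $d^*=p-q$ and $l=2d^*+2$. The tail begins with a chain of $l$ nodes, each with $\lambda=1/3$ and weight $2/3$ on its parent. The last of them has $150p^3$ children, each with $\lambda=0$ and weight $1/2$ on it.

Let $\omega=0$, and apply one unit of direct influence to $i$. After $d$ phases, the last chain node has opinion
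$$\varphi(d)=\binom{d+l-1}{d}\Big(\frac23\Big)^l3^{-d},\qquad\text{so}\qquad\frac{\varphi(d)}{\varphi(d-1)}=\frac{d+2d^*+1}{3d}.$$
It follows that $\varphi(d)\le(1-\frac1{3p})\varphi(d^*)$ for $d\ne d^*$. Moreover, $\varphi$ is a negative binomial distribution with mean $l/2\le p$. At least half of its mass lies on $\{0,\dots,2p-1\}$, so $\varphi(d^*)\ge\frac1{4p}$.

The children contribute $75p^3\varphi(d)$ to $r_i^{(d+1)}$. The candidate and the chain contribute at most $2p+1\le\frac1{6p}\cdot75p^3\varphi(d^*)$. Thus $r_i^{(d+1)}\le(1-\frac1{6p})r_i^{(d^*+1)}$ for $d\ne d^*$ when $\omega=0$.

Define $\beta_q$ as the value of $r_i^{(p-q+1)}$ at $\omega=0$. For small $\omega>0$, Lemma 2 gives
$$r_i^{(p-a+1)}\le\Big(1-\frac1{7p}\Big)r_i^{(p-q+1)}\qquad(i\in V_q,\ a\ne q).\tag{4}$$
Finally, set $k=1$ and $\theta_i=2\omega^4/r_i^{(p-q+1)}$ for $i\in V_q$. This is not circular, since $\mathbf r^{(d)}$ does not depend on $\theta$.

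**Lemma 3.** *Suppose that all scores are integers at most $\bar h$, where $\bar h$ is an integer with $1\le\bar h\le n$. Call a tuple in $V_1\times\dots\times V_p$ perfect if all its pairs have score $\bar h$. For small $\omega$, a perfect tuple exists if and only if*
$$\mathrm{OPT}\ge T:=\omega^4+\omega^{11}\Big(\bar h\,\frac{p-1}{2p}-\frac1{16p^2}\Big).$$
*In that case, the nodes of every optimal schedule form a perfect tuple.*

*Proof.* Suppose that $t_q>0$ and $i_q\notin V_q$. By (4), the terms of (3) that contain $q$ total at most
$$t_q\Big(\big(1-\tfrac1{7p}\big)\omega^4+O(\omega^8)\Big).$$
Replacing $i_q$ by a node of $V_q$ raises this total to at least $t_q\omega^4$ and leaves the other terms unchanged. So an optimal schedule has $i_q\in V_q$ whenever $t_q>0$. It also spends the whole budget. In phases with $t_q=0$, we may take any $i_q\in V_q$.

For such a schedule, the coefficient of $t_q$ in (3) is exactly $\omega^4$. The coefficient of $t_at_q$ is
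$$\omega^8\,(K^{q-a})_{i_qi_a}\big/r_{i_a}^{(p-a+1)}=\omega^{11}\big(h(i_a,i_q)+O(\omega)\big),$$
and the terms of higher degree total $O(\omega^{12})$. Hence
$$F=\omega^4+\omega^{11}\Big(\sum_{a<q}t_at_q\,h(i_a,i_q)+O(\omega)\Big).\tag{5}$$

Now $\sum_{a<q}t_at_q=\frac{p-1}{2p}-\frac12\sum_q(t_q-\frac1p)^2$. So the sum in (5) equals $\bar h\frac{p-1}{2p}$ for a perfect tuple with equal shares. It falls short of this value by at least $\frac1{8p^2}$ if some $t_q\le\frac1{2p}$. It falls short by at least $\frac1{4p^2}$ if all shares exceed $\frac1{2p}$ and the tuple is not perfect. Both claims follow once the error $O(\omega)$ is below $\frac1{16p^2}$. ∎

**Theorem 1.** *Consider acyclic networks with no calendar, zero initial opinions, and budget $k=1$.*

*(a) Under SETH, the exact problem for two phases has no $O(L^{2-\delta})$ algorithm for any $\delta>0$. This holds even with $n^{1+o(1)}$ edges and numbers of $O(\log n)$ bits.*

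*(b) With $p$ part of the input, the exact problem is NP-hard, and W[1]-hard in $p$. Under ETH, it has no $f(p)L^{o(p)}$ algorithm for computable $f$.*

*The same bounds apply to finding the nodes of an optimal schedule.*

*Proof.* (a) Let $V_1,V_2$ be the sets in (H1), and let $\bar h$ be the dimension. For each coordinate, create two relays of strength 1. The first joins the vectors of $V_1$ with a 0 there to all of $V_2$. The second joins the vectors of $V_1$ with a 1 there to the vectors of $V_2$ with a 0 there. Then $h(i,j)=\bar h-\langle i,j\rangle$, so the perfect pairs are the orthogonal ones.

The network has $O(\nu)$ nodes, $O(\nu\bar h)$ edges, and bounded depth. Its edge and bias weights have a common denominator of $O(\log\nu)$ bits. So two passes through the network compute $\mathbf r^{(1)}$, $\mathbf r^{(2)}$, and hence $\theta$, in time $\nu^{1+o(1)}$. Now apply Lemma 3 and (H1).

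(b) Let $V_1,\dots,V_p$ be the parts of the graph in (H2). Create one relay of strength 1 for each edge, and take $\bar h=1$. The perfect tuples are the $p$-cliques. The construction takes time $(p\nu)^{O(1)}$, so Lemma 3 and (H2) apply.

In both cases, the nodes of an optimal schedule also decide the instance, since we can test whether they form a perfect tuple. ∎

**Remark 1.** On an acyclic network with $m\ge n$ edges, computing $\Delta$ and running the algorithm of [1] takes $O(nm)$ arithmetic operations. Part (a) matches this on sparse networks. Since $k=1$, all opinions in these instances stay in $[0,1]$ and no investment exceeds 1. Theorem 1 therefore also holds under a unit bound on the investment per node.

## 6 Near-Optimal Multiphase Strategies

### 6.1 Schedules with Short Memory

Recursion (2) refers to every earlier phase. We show that some near-optimal schedule needs to refer to only a few of them at a time.

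A *plan of width $B$* is a schedule together with sets $M_0=\emptyset$ and $M_q\subseteq M_{q-1}\cup\{q\}$, each of size at most $B$. Its *counted gain* $\widetilde F$ is defined by (2), with the sum over $a$ restricted to $M_{q-1}$. Equivalently, $\widetilde F$ keeps the terms of (3) in which $a\in M_{q-1}$ for all consecutive elements $a<q$ of $S$. In particular, $\widetilde F\le F$.

**Lemma 4.** *For $0<\kappa\le1$, some plan of width $O(\kappa^{-1/2}\log(p/\kappa))$ has counted gain at least $(1-\kappa/16)\,e^{-\kappa p}\,\mathrm{OPT}$.*

*Proof.* Assume $\mathrm{OPT}>0$, and fix the nodes of an optimal schedule. Choose $t$ to maximize $F(t)e^{-\kappa|\operatorname{supp}t|}$ on the simplex $\{t\ge0:\sum_qt_q=1\}$. The maximum exists by upper semicontinuity, and $F(t)\ge e^{-\kappa p}\,\mathrm{OPT}$.

Let $Q=\operatorname{supp}t$, and write $t(A)=\sum_{q\in A}t_q$. Draw a random set $S\subseteq Q$ with probability proportional to its term in (3). We use two properties of this distribution.

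First, every $t'$ in the simplex with support in $Q$ satisfies
$$\mathbb E\prod_{q\in S}\frac{t'_q}{t_q}=\frac{F(t')}{F(t)}\le1.\tag{6}$$
Second, conditional on $a\in S$, the parts of $S$ before and after $a$ are independent. This is because the terms of (3) that contain $a$ factor at $a$.

*Step 1: almost no used phase has a very small share.* Take distinct $a,q\in Q$. Give their combined share to $a$ with probability $t_a/(t_a+t_q)$, and to $q$ otherwise. This destroys the terms that contain both phases and preserves all others in expectation. Either outcome has smaller support, so its gain is at most $e^{-\kappa}F(t)$. Therefore
$$\Pr(a,q\in S)\ge1-e^{-\kappa}\ge\kappa/2 .$$

Let $s\ge1$ be the largest integer with $\Pr(|S|\ge s)\ge\kappa/4$. Then the event $\{a,q\in S,\ |S|\le s\}$ has probability at least $\kappa/4$. Apply (6) to
$$t'=\Big(1-\frac1{2s}\Big)t+\frac{\mathbf e_a+\mathbf e_q}{4s}.$$
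On that event, the product in (6) is at least $1/(32s^2t_at_q)$, because $(1-\frac1{2s})^s\ge\frac12$. Hence $t_at_q\ge\kappa/(128s^2)$. So at most one phase of $Q$ has a share below $\sqrt\kappa/(12s)$, and
$$|A|\le1+12s\,t(A)/\sqrt\kappa\qquad\text{for all }A\subseteq Q.\tag{7}$$

*Step 2: a large $S$ meets every well-funded set often.* For $A\subseteq Q$, halve the shares in $A$ and then divide all shares by $1-t(A)/2$. By (6),
$$\mathbb E\big[2^{-|S\cap A|}e^{t(A)|S|/2}\big]\le1 .$$
Markov's inequality gives
$$\Pr\big(|S|\ge s,\ |S\cap A|<s\,t(A)/4\big)\le e^{-s\,t(A)/4}.\tag{8}$$

*Step 3: few phases are exceptional.* Put
$$\xi=\frac{\kappa}{16p},\qquad \ell=16\ln\frac1\xi,\qquad \tau=\frac\ell s,\qquad b=\Big\lceil1+\frac{12\ell}{\sqrt\kappa}\Big\rceil .$$
For $a\in Q$, let $m_a=t_1+\dots+t_a$, and let $D_a$ be the event $|S\cap[1,a]|\ge sm_a/4$. Define
$$R_1=\{a\in Q:m_a<\tau\},\qquad R_2=\{a\in Q\setminus R_1:\Pr(a\in S,\ D_a)<\xi\}.$$
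Since $R_1$ is an initial segment of $Q$, we have $t(R_1)<\tau$.

Suppose that $t(R_2)\ge\tau$. Whenever $|S|\ge s$, at least one of the following occurs: $S$ misses $R_2$; some $D_a$ with $a\in R_2$ fails; or some $a\in R_2$ lies in $S$ and $D_a$ holds. Bounding the first two by (8), we get
$$\kappa/4\le\Pr(|S|\ge s)\le(p+1)e^{-\ell/4}+p\xi=(p+1)\xi^4+p\xi<\kappa/4,$$
a contradiction. So $R=R_1\cup R_2$ has $t(R)<2\tau$, and $|R|\le2b$ by (7).

*Step 4: long jumps from the other phases are rare.* Let $a\in Q\setminus R$ be followed by at least $b$ phases of $Q$, and let $A$ consist of the first $b$ of them. By (7), $t(A)\ge\tau$. Let $J_a$ be the event $\{a\in S,\ S\cap A=\emptyset\}$.

Remove a total share $\tau$ from $A$, and multiply $t_1,\dots,t_a$ by $1+\tau/m_a$. This gives a point $t'$ of the simplex. Since $\tau\le m_a$, on the event $J_a\cap D_a$ the product in (6) is at least
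$$(1+\tau/m_a)^{sm_a/4}\ge e^{s\tau/8}=\xi^{-2}.$$
Thus $\Pr(J_a\cap D_a)\le\xi^2$. By conditional independence, and because $a\notin R$,
$$\Pr(J_a\cap D_a)=\Pr(J_a)\Pr(D_a\mid a\in S)\ge\xi\Pr(J_a).$$
Hence $\Pr(J_a)\le\xi$.

Now let $M_q$ consist of $R\cap[1,q]$ and the last $b$ elements of $Q\cap[1,q]$ (all of them, if there are fewer). This is a plan of width at most $3b$. The term of $S$ is omitted only if one of the events $J_a$ occurs, which has probability at most $p\xi=\kappa/16$. So $\widetilde F\ge(1-\kappa/16)F(t)$. ∎

**Theorem 2.** *Given an instance of the model in Section 3, with or without a calendar, and $\varepsilon\in[1/p,p]$, a schedule with gain at least $e^{-\varepsilon}\,\mathrm{OPT}$ can be computed in deterministic time $L^{O(E(p,\varepsilon))}$.*

*Proof.* Put $\kappa=1/\lceil5p/\varepsilon\rceil$. Let $B$ be the smaller of $p$ and the width $3b$ in Lemma 4, so that $B=O(E(p,\varepsilon))$. We round plans of width $B$ in two ways.

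First, replace each $t_q$ by $(1-\kappa)t_q$, rounded up to a multiple of $\kappa/p$. The shares still sum to at most 1. The counted gain has nonnegative coefficients and degree at most $p$, so it retains at least a fraction $(1-\kappa)^p$ of its value.

Second, while evaluating the restricted recursion, round each nonzero $z_q$ down to an integer power of $1+\kappa$. By induction on $q$, the rounded value lies between $(1+\kappa)^{-q}$ times the unrounded value and the unrounded value itself.

The coefficients $g$ have polynomial bit length, and $1/\kappa=O(p^2)$. So every nonzero rounded value lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, and only $\mathrm{poly}(L)$ such values can occur.

Let the state after phase $q$ record the share spent so far and the rounded triples $(a,i_a,z_a)$ for $a\in M_q$. There are $L^{O(B)}$ states. A transition into phase $q$ chooses $i_q$, an affordable $t_q$, and $M_q$. These choices and the previous state determine the rounded $z_q$, and the transition earns $z_qg_{q,p+1}$. A longest path in this acyclic graph of states can be found in time $L^{O(B)}$.

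The true gain of the resulting schedule is at least the length of this path. By Lemma 4, the length is at least
$$(1+\kappa)^{-p}(1-\kappa)^p(1-\kappa/16)\,e^{-\kappa p}\,\mathrm{OPT}\ \ge\ e^{-5\kappa p}\,\mathrm{OPT}\ \ge\ e^{-\varepsilon}\,\mathrm{OPT}.\qquad∎$$

### 6.2 The Case of a Calendar

We now show that the exponent in Theorem 2 cannot be improved when calendars are allowed. We divide the phases into blocks of length $b$, and make each block encode the same formula. If the formula is far from satisfiable, the camp must either underfund many phases of a block or accept many violated constraints. Either choice reduces the logarithm of its gain by $\Omega((\log b)^2/b)$ per block.

**Grouping the clauses.** Take a formula as in (H3). Form a graph whose vertices are the clauses, with an edge between clauses that share a variable. Its degrees are at most $d=3d_0$. A *label* of a clause is one of its at most seven satisfying assignments, and an edge is *violated* if its two labels disagree on a variable.

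A satisfiable formula has a labeling with no violated edge. In the other case of (H3), which we call the *far case*, every labeling violates at least $\gamma_0\nu/2$ edges. Indeed, the clauses that meet no violated edge can be satisfied together.

Fix a power of two $b$, and let $\nu$ be large. Assign the clauses to $b$ groups uniformly and 4-wise independently. The size of a group has mean $\nu/b$. The number of edges between two given groups, or inside one, has mean at most $d\nu/b^2$. All these counts have variance $O(d^2\nu)$.

By Chebyshev's inequality, some outcome has all group sizes at most $2\nu/b$ and all these edge counts at most $D=2d\nu/b^2$. We find one by searching a 4-wise independent family of polynomial size. With $\gamma=\gamma_0/(4d)\le1$, every labeling in the far case violates at least $\gamma b^2D$ edges.

**The scores.** Let $p'<p$ be a multiple of $b$, and divide phases $1,\dots,p'$ into consecutive blocks of length $b$. If $q$ is the $j$th phase of its block, let $V_q$ be a fresh copy of the set of all labelings of group $j$.

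For candidates in different phases of one block, define the score as
$$h(i,j)=1-\frac{\text{number of edges between their groups that } i,j \text{ violate}}{D}.$$
For candidates in different blocks, define it as 1. We realize these scores with one relay per pair.

Put $\eta=(\log b)/(4b)$. For candidates $i_q\in V_q$ and numbers $u_q\ge0$, define
$$H=\sum_{S=\{q_1<\dots<q_m\}\subseteq[1,p']}\ \prod_{q\in S}\eta u_q\ \prod_{e=1}^{m-1}h(i_{q_e},i_{q_{e+1}}),$$
where the empty set contributes 1. If the formula is satisfiable, a consistent labeling with all $u_q=1$ gives $H=(1+\eta)^{p'}$.

**Lemma 5.** *Let $c_0=\gamma/128$ and $b\ge4/\gamma$. In the far case, for all candidates and all $u\ge0$ with $\sum_qu_q\le p'$,*
$$H\le e^{-c_0\eta^2p'}(1+\eta)^{p'} .$$

*Proof.* Scores across blocks equal 1, so $H=\prod_CH_C$, where $H_C$ is the same sum taken over subsets of the block $C$. Let $\Pi_C=\prod_{q\in C}(1+\eta u_q)$. Its expansion dominates $H_C$ term by term.

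Define
$$y(u)=\frac{\eta(u-1)}{1+\eta},\qquad \psi(u)=y(u)-\ln\big(1+y(u)\big).$$
The function $\psi$ is convex and nonnegative, and it vanishes at 1. We have $y-\ln(1+y)\ge y^2/2$ for $-1<y\le0$, and $y-\ln(1+y)\ge y^2/3$ for $0\le y\le\frac12$. Evaluating at $u=\frac12$ and $u=2$, and using $\eta\le1$, gives
$$\psi(u)\ge\eta^2/32\qquad\text{if }u\le\tfrac12\text{ or }u\ge2.\tag{9}$$

Let $\Psi_C=\sum_{q\in C}\psi(u_q)$. Since $\ln(1+\eta u)=\ln(1+\eta)+y(u)-\psi(u)$ and $\sum_qy(u_q)\le0$,
$$\ln H\le p'\ln(1+\eta)-\sum_C\Big(\Psi_C+\ln\frac{\Pi_C}{H_C}\Big).$$
It suffices to show that each bracket is at least $c_0\eta^2b$. Both of its terms are nonnegative, so assume that $\Psi_C<c_0\eta^2b$.

By (9) and Jensen's inequality, the mean of $u_q$ over $C$ is below 2. Hence
$$\Pi_C\le e^{2\eta b}=e^{(\log b)/2}\le b .$$

Also by (9), at most $32c_0b=\gamma b/4$ phases of $C$ have $u_q\le\frac12$. Their groups meet at most $\gamma b^2D/4$ edges. At most $bD\le\gamma b^2D/4$ edges lie inside groups. So the labeling chosen in $C$ violates at least $\gamma b^2D/2$ edges between distinct groups whose phases have $u_q>\frac12$.

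Comparing only the terms with $|S|=2$, we obtain
$$\Pi_C-H_C\ge\sum_{a<q\text{ in }C}\eta^2u_au_q\big(1-h(i_a,i_q)\big)\ge\frac{\gamma\eta^2b^2}8 .$$
Therefore $\ln(\Pi_C/H_C)\ge(\Pi_C-H_C)/\Pi_C\ge\gamma\eta^2b/8\ge c_0\eta^2b$. ∎

**Theorem 3.** *Assume Gap-ETH, and fix $\delta\in(0,1)$. There are constants $c>0$ and $p_0$ such that the following holds for every $p\ge p_0$ and every $\varepsilon\in[1/p,\,p^{1-\delta}]$. On $p$-phase instances with a calendar and an unrestricted budget, no algorithm finds a strategy of gain at least $e^{-\varepsilon}\,\mathrm{OPT}$ in time $O(L^{cE(p,\varepsilon)})$. This holds even for acyclic networks with zero initial opinions.*

*Proof.* Write $E=E(p,\varepsilon)$. For a constant $c_1\le\frac12$, let $b$ be the power of two in $(c_1E/2,\,c_1E]$. Let $p'$ be the largest multiple of $b$ below $p$, so that $p'\ge p/2$.

Since $E\ge p^{\delta/2}$, for large $p$ we have $b\ge4/\gamma$ and $\log b\ge\frac\delta3\log p$. Using $b\le c_1\sqrt{p/\varepsilon}\log p$, we get
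$$\eta^2p'\ge\frac{\delta^2\varepsilon}{288\,c_1^2}.$$
Choose $c_1$, depending only on $\delta$ and $\gamma$, so that $c_0\eta^2p'\ge2\varepsilon$.

Build the network of Section 5.1 for the scores above, with all $\beta_a=1$ and with $\theta=\frac12$ on candidates. The tail of $i\in V_q$ has one further node, with $\lambda=\frac12$ and weight $2^{-q}$ on $i$. Since $q<p$, Lemma 2 gives $r_i^{(p-q+1)}=2^{-p}+O(\omega)$. The calendar has $N_q=V_q$ for $q\le p'$ and $N_q=\emptyset$ afterwards. The budget is $k=4\eta p'\omega^{-3}$.

For a schedule that follows the calendar, put $u_q=p't_q$. Then
$$t_qg_{0q}=\omega^{-3}\eta u_q,\qquad t_qg_{aq}=\eta u_q\big(h(i_a,i_q)+O(\omega)\big).$$
So (3) becomes
$$2^p\omega^3F=H-1+O(\omega).$$

Let $Y=(1+\eta)^{p'}-1$. For a satisfiable formula, $2^p\omega^3\,\mathrm{OPT}\ge Y-O(\omega)$. In the far case, Lemmas 1 and 5 give $2^p\omega^3\,\mathrm{OPT}\le e^{-2\varepsilon}Y+O(\omega)$. For small $\omega$, evaluating any strategy of gain at least $e^{-\varepsilon}\,\mathrm{OPT}$ therefore distinguishes the two cases.

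Each $V_q$ has at most $7^{2\nu/b}$ elements. For fixed $p$ and large $\nu$, the length of the instance and the time to build it are thus $2^{O(\nu/b)}$, with an absolute constant in the exponent. Running the supposed algorithm and evaluating its output brings the total time to $2^{O(\nu/b+c\nu/c_1)}$. For large $p_0$ and small $c$, this is $O(2^{\delta_0\nu})$, which contradicts (H3). ∎

Theorems 2 and 3 together determine the exponent. Under Gap-ETH, with calendars and unrestricted budgets, it is $\Theta(\sqrt p\log p)$ for every constant approximation ratio greater than 1.

**Remark 2.** The instances of Theorem 3 take opinions far above 1, and this is unavoidable for ratios of 2 or more. Suppose that initial opinions are zero and no feasible strategy takes an opinion above 1. The factor $1+\lambda_iv_i^{(q-1)}$ in (1) then lies in $[1,2]$. So placing the whole budget on the node and phase with the largest $\theta_i^{(q)}r_i^{(p-q+1)}$ secures half of the optimum.

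## 7 Conclusion

We examined how far the single-camp algorithm of [1] can be taken. In its own model, it is essentially optimal for two phases on sparse acyclic networks under SETH. Under ETH, its extension to $p$ phases needs an exponent linear in $p$. For nonnegative weights and initial opinions in $[-1,1]$, accepting any fixed relative loss reduces the exponent to $O(\sqrt p\log p)$. Under Gap-ETH, this is best possible for campaigns with a calendar and an unrestricted budget.

We have not proved the last bound without a calendar. Our construction uses the calendar to stop the camp from reinvesting on one candidate in phase after phase. Whether that option always permits faster approximation remains open.

## References

[1] S. Dhamal, W. Ben-Ameur, T. Chahed, and E. Altman, "Optimal multiphase investment strategies for influencing opinions in a social network," arXiv:1804.06081, 2018.

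[2] S. Dhamal, W. Ben-Ameur, T. Chahed, and E. Altman, "A two phase investment game for competitive opinion dynamics in social networks," *Information Processing & Management*, vol. 57, 2020. arXiv:1811.08291.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *Journal of Mathematical Sociology*, vol. 15, 1990.

[4] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[5] A. Gionis, E. Terzi, and P. Tsaparas, "Opinion maximization in social networks," in *Proc. SDM*, 2013.

[6] S. R. Etesami, "Open-loop equilibrium strategies for dynamic influence maximization game over social networks," arXiv:2107.05138, 2021.

[7] M. Bastopcu, S. R. Etesami, and T. Başar, "Online and offline dynamic influence maximization games over social networks," arXiv:2309.14317, 2023.

[8] G. Gentil and A. Bhaya, "Competitive one-step-ahead control of Friedkin–Johnsen networks: Potential games, stability, and the price of competition," arXiv:2608.27623, 2026.

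[9] E. de Klerk, M. Laurent, and P. A. Parrilo, "A PTAS for the minimization of polynomials of fixed degree over the simplex," *Theoretical Computer Science*, vol. 361, 2006.

[10] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, 1965.

[11] G. J. Woeginger, "When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?" *INFORMS Journal on Computing*, vol. 12, 2000.

[12] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan, "From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more," in *Proc. FOCS*, 2017.

[13] D. Marx, "The square root phenomenon in planar graphs," in *Proc. ICALP*, 2013.

[14] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *Journal of Symbolic Computation*, vol. 13, 1992.

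[15] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoretical Computer Science*, vol. 348, 2005.

[16] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, *Parameterized Algorithms*. Springer, 2015, Chapters 13–14.

[17] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC Report TR16-128, 2016.

[18] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proc. ICALP*, 2017.

[19] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *Journal of Computer and System Sciences*, vol. 43, 1991.
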